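# Screening Before Combining Regression Models: How Many and Which?

Claude

*Autonomous unpublished manuscript*

## Abstract

Model combining is often preceded by a screening step that keeps only a short list of models. Combining is valued both for its small risk and for its stability under perturbation of the data, and it has been unclear how long the list must be for both to survive. We study this question for convex combinations of least squares fits, with a fixed design and Gaussian errors of known variance.

Firstly, we propose a randomized screening that keeps at most $m$ of $K$ models, with its random numbers held fixed when the data are perturbed. For every design it satisfies an instability bound and, if $m\ge2$, an oracle inequality with constant one on the approximation error.

Secondly, we show that no screening does better in the worst case. For models of dimension at most $\log K$ that approximate the mean to within the estimation error, and enough observations $n$, the least worst-case instability at perturbation size $\rho$ compatible with a rate-optimal risk is of order
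$$\sqrt{\frac{\log K}{n}}\left(\rho+\frac{\min\{1,\rho\sqrt{\log K}\}}{\sqrt m}\right).$$
Thus about $\min\{\rho^{-2},\log K\}$ models are necessary and sufficient.

Thirdly, for all subsets of $p$ orthonormal predictors, the least worst-case instability index PIE among procedures that are rate-optimal at every sparsity level is of order $p/\sqrt{n\min\{m,p\}}$. Keeping the $m$ best models under AIC gives at least order $p/\sqrt{n\log(2m)}$, whatever the weights, until $m$ is exponential in $p$.

KEY WORDS: Instability index; Model combining; Model screening; Oracle inequality; PIE; Subset selection.

## 1 Introduction

When many regression models are plausible, the selected one can change under a slight perturbation of the data. Breiman (1996) drew attention to this instability and proposed averaging over perturbed data as a remedy. Yuan and Yang (2004) measured it by an index, PIE, and found empirically that combining reduces the index when it is large. Their combining method, ARMS, first screens the candidates by keeping the top 40 models under each of AIC and BIC. Occam's window (Madigan and Raftery (1994)) is another screening by rank.

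The risk bound of Yuan and Yang charges a screening for the probability that it discards the best model, and they called for a fuller study of its effects. Three issues arise.

1. Must the list contain the best model for the combined estimator to be accurate?
2. A list of length one is model selection. How long must the list be before the stability of combining is recovered?
3. Are the highest ranked models the right ones to keep?

A good deal is known about the first issue. Without screening, exponential weighting of least squares fits satisfies sharp oracle inequalities (Leung and Barron (2006)). For fixed candidate functions, very few of them, even two, suffice for the optimal rate of aggregation (Audibert (2007), Gaïffas and Lecué (2011), Dai, Rigollet and Zhang (2012)). Cui and Yang (2026) study the construction of non-nested candidate lists in terms of oracle risk.

Work on stability has followed a separate path. Xu, Caramanis and Mannor (2012) showed that a form of sparsity is incompatible with uniform stability. Soloff, Barber and Willett (2024) proved that bagging stabilizes any bounded procedure. Chakraborty, Luo and Barber (2026) obtained minimax rates under leave-one-out stability constraints, and Yu and Zadik (2026) gave lower bounds for noise-stable estimators. To our knowledge, the relation between risk, instability and the length of the list has not been determined.

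This paper determines that relation up to constant factors, for Gaussian regression with a fixed design and known variance. Two models are enough for accuracy. In the worst case, the optimal order of PIE needs about $\log K$ of the $K$ candidates. They should be sampled rather than ranked: in orthonormal subset regression, $m$ top-ranked models give no better worst-case order of PIE than $\log m$ sampled ones.

Section 2 gives the setup. Section 3 presents the screening method and its guarantees, and Section 4 gives matching lower bounds. Section 5 treats screening by rank. Section 6 concludes, and the proofs are in Section 7.

## 2 Problem setup

We observe
$$Y=\mu+\sigma\xi,\qquad \xi\sim N(0,I_n),$$
where $\mu\in\mathbb R^n$ is the regression function at the design points and $\sigma$ is known. There are $K$ candidate linear models. Model $j$ has dimension $d_j$ and least squares fit $P_jY$, where $P_j$ is an orthogonal projection. The Euclidean norm is $|\cdot|$.

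An *$m$-model procedure* is an estimator
$$\delta(y)=\sum_{j=1}^K\omega_j(y)P_jy,$$
where $\omega(y)$ is a probability vector with at most $m$ nonzero entries. It may be any measurable function of the data and of an independent random seed. This covers every way of screening to $m$ models and then taking a convex combination of their fits. The case $m=1$ is model selection.

The risk is $R(\mu)=E|\delta(Y)-\mu|^2$. With $W\sim N(0,I_n)$ independent of $Y$ and the seed, the instability at perturbation size $0<\rho\le1$ and its index are
$$I(\rho;\mu)=\frac{E|\delta(Y+\rho\sigma W)-\delta(Y)|}{\sigma\sqrt n},\qquad \mathrm{PIE}(\mu)=\liminf_{\rho\downarrow0}\frac{I(\rho;\mu)}{\rho}.$$
The same seed is used in both fits, so that $I$ measures the response to a change in the data alone.

The function $I$ is the expected perturbation curve of Yuan and Yang (2004), with $\sigma$ known. We take the expectation before the slope. In the other order, switches between models would be invisible, since AIC and BIC make a locally constant choice at almost every data set. Our upper bounds on PIE also hold with $\limsup$. For reference, least squares in a fixed model of dimension $d$ has $I(\rho;\mu)\asymp\rho\sqrt{d/n}$.

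Choose $\pi_j>0$ with $\sum_j\pi_j\le1$, and put
$$\ell_j=d_j+\log(1/\pi_j),\qquad B=B(\mu)=1+\min_j\left\{\frac{|\mu-P_j\mu|^2}{\sigma^2}+\ell_j\right\}.$$
The number $B$ plays the role of an effective dimension. The letters $c,C$ denote positive constants, which are absolute unless stated otherwise.

## 3 Combining models after random screening

### 3.1 The algorithm

The first two steps assign weights to all the candidates. The last two screen.

- *Step 1.* For $z\in\mathbb R^n$, define a probability vector by
$$q_j(z)\propto\exp\left(-\ell_j-\frac{|z-P_jz|^2}{60\sigma^2}\right).$$

- *Step 2.* Let $w_j(y)=Eq_j(y+\sigma\sqrt T\,U)$, where $U\sim N(0,I_n)$ and $T$ is independent and uniform on $[1/2,1]$.

- *Step 3.* The seed consists of independent unit-rate Poisson processes $\tau_{j,1}<\tau_{j,2}<\cdots$, one for each model. Give model $j$ the keys $\tau_{j,r}/w_j(y)$, $r\ge1$. Let $\kappa_1\le\cdots\le\kappa_{m+1}$ be the $m+1$ smallest keys overall, and let $J_1,\dots,J_{m+1}$ be the models that own them. Ties are broken by index, and a model may appear more than once.

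- *Step 4.* Keep $J_1,\dots,J_m$. Put $a_i=\log(\kappa_{m+1}/\kappa_i)$ and $S=\sum_{i\le m}a_i$, and return
$$\delta_m(y)=\sum_{i=1}^m\frac{a_i}{S}\,P_{J_i}y.$$
If $S=0$, return $P_{J_1}y$.

Several ingredients are familiar. Step 1 is exponential weighting as in Leung and Barron (2006). Step 2 is Breiman's perturbation averaging, with a random perturbation size to guard against sensitivity to the noise level. Sampling from a convex combination is Maurey's method (Pisier (1981)), and Poisson keys are a known way to couple samples from different distributions (see Li and El Gamal (2018)). The role of Step 4 is that, for $m\ge2$, a model enters and leaves the list with weight zero.

Steps 3 and 4 can be applied to other weights as well, such as posterior probabilities. Write
$$\bar\delta(y)=\sum_jw_j(y)P_jy,\qquad g_j(y)=P_jy-\bar\delta(y),\qquad e(y)=\delta_m(y)-\bar\delta(y),$$
and let $E_0$ denote expectation over the seed.

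**Proposition 1:** Let $w(y)$ be any positive, continuously differentiable probability vector, and let $m\ge1$. Then
$$E_0e(y)=0,\qquad E_0|e(y)|^2=\frac{2}{m+1}\sum_jw_j(y)|g_j(y)|^2.\tag{1}$$
For $y,h\in\mathbb R^n$, let $s_j=\frac{d}{dt}\log w_j(y+th)$. With $w_j$ and $g_j$ evaluated at $y+th$,
$$E_0|e(y+\rho h)-e(y)|\le\frac{9}{\sqrt m}\int_0^\rho\left[\Big(\sum_jw_j|P_jh|^2\Big)^{1/2}+\Big(\sum_jw_js_j^4\Big)^{1/4}\Big(\sum_jw_j|g_j|^4\Big)^{1/4}\right]dt.\tag{2}$$

The point is (2): the rate of change of the screening error, and not only its size, falls like $m^{-1/2}$.

### 3.2 A risk bound and an instability bound

**Theorem 1:** For every finite family of linear models and every $\mu$, the procedure in Steps 1–4 satisfies
$$R(\mu)\le\min_j\left\{|\mu-P_j\mu|^2+60\sigma^2\ell_j\right\}\qquad(m\ge2).\tag{3}$$
For $m=1$, the bound holds with the right side multiplied by $6/5$. For all $m\ge1$ and $0<\rho\le1$,
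$$I(\rho;\mu)\le C\sqrt{\frac Bn}\left(\rho+\frac{\min\{1,\rho\sqrt B\}}{\sqrt m}\right).\tag{4}$$
In particular, $\mathrm{PIE}(\mu)\le CB/\sqrt{n\min\{m,B\}}$.

There is no condition on the design, and (3) has no term for the probability of discarding the best model. The constant 60 has not been optimized. Once $m\ge B$, the procedure is as stable, up to a constant, as least squares in a single model of dimension $B$ chosen in advance.

## 4 How many models must be kept?

### 4.1 General families of models

Consider the means whose approximation error is no larger than the usual price of choosing among $K$ models:
$$\Theta=\Big\{\mu:\ \min_j|\mu-P_j\mu|^2\le\sigma^2\log K\Big\}.$$
Call a procedure *$A$-accurate* if $\sup_\Theta R(\mu)\le A\sigma^2\log K$. Put
$$\Psi=\sqrt{\frac{\log K}{n}}\left(\rho+\frac{\min\{1,\rho\sqrt{\log K}\}}{\sqrt m}\right).$$

Suppose $K\ge3$ and every $d_j\le\log K$. By Theorem 1 with $\pi_j=1/K$, the procedure $\delta_m$ is 150-accurate and has $\sup_\Theta I(\rho;\mu)\le C\Psi$ for all $\rho$ at once. The next result shows that this cannot be improved.

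**Theorem 2:** There is an absolute constant $C_0$, and for every $A\ge1$ there are $c_A>0$ and $K_A$, such that the following holds. If $K\ge K_A$, $m\ge1$ and $n\ge C_0\min\{m\log K,K\}$, then there are $K$ models with one predictor each for which every $A$-accurate $m$-model procedure satisfies
$$\sup_{\mu\in\Theta}I(\rho;\mu)\ge c_A\Psi\qquad\text{for all }0<\rho\le1.$$

The first term of $\Psi$ does not involve $m$, and the second is the cost of screening. In the worst case, therefore, screening increases instability by at most a constant factor exactly when
$$m\gtrsim\min\{\rho^{-2},\log K\}.$$
A list of fixed length is adequate at a fixed perturbation size. For the index PIE, the list has to grow like $\log K$. Taking $m=1$ shows that combining improves on every accurate selection rule by a factor of order $\sqrt{\log K}$ in worst-case PIE.

### 4.2 All-subset regression

The family in Theorem 2 is specially constructed. For PIE, the same law holds in the most familiar setting. Let $x_1,\dots,x_p\in\mathbb R^n$ be orthonormal predictors with span $\mathcal L$, and take all $2^p$ subset models as candidates. Consider procedures that satisfy
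$$R(\mu)\le A\sigma^2\{1+k\log(ep/k)\}\quad\text{whenever $\mu$ is a combination of $k$ predictors, }0\le k\le p.\tag{5}$$

**Theorem 3:** For every $A\ge1$ there are $c_A>0$ and $p_A$ such that, for $p\ge p_A$ orthonormal predictors, every $m$-model procedure satisfying (5) has
$$\sup_{\mu\in\mathcal L}\mathrm{PIE}(\mu)\ge c_A\,\frac{p}{\sqrt{n\min\{m,p\}}}.$$

This order is attained. Give each subset of size $k$ the weight $\pi_j=2^{-k-1}/\binom pk$. Then $\ell_j\le3\{1+k\log(ep/k)\}$, and $B\le4p$ on $\mathcal L$. Theorem 1 gives (5) with $A=216$, together with $\mathrm{PIE}(\mu)\le Cp/\sqrt{n\min\{m,p\}}$ on $\mathcal L$. So of the $2^p$ subsets, about $p$ must be kept, and that many suffice.

## 5 Comparing random screening with screening by rank

We keep the setting of Section 4.2 and rank the subsets by
$$|Y-P_jY|^2+\lambda\sigma^2d_j,\qquad\lambda\ge2.$$
AIC has $\lambda=2$ and BIC has $\lambda=\log n$. Let $\delta_{\rm sel}$ be the fit of the best ranked model, and let $R_{\rm sel}$ be its risk.

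Call predictor $i$ *borderline* if $|\langle x_i,\mu\rangle|/\sigma$ is within 1 of $\sqrt\lambda$. Let $N$ be the number of borderline predictors. When $N$ is large, selection is unstable and one would want to combine.

**Theorem 4:** There is an absolute constant $c_0>0$ such that the following holds for orthonormal predictors. If $L=\log_2(2m)\le c_0N$, every procedure whose weights are supported on the $m$ best ranked models satisfies
$$E|\delta(Y)-\delta_{\rm sel}(Y)|^2\le C\sigma^2\lambda L,\qquad R(\mu)\ge\Big(1-C\sqrt{L/N}\Big)R_{\rm sel}(\mu),\tag{6}$$
and, for $0<\rho\le1$,
$$I(\rho;\mu)\ge c\sqrt{\frac\lambda n}\,\min\left\{\sqrt{\rho N},\ \frac{\rho N}{\sqrt L}\right\}.\tag{7}$$

By (6), unless the list is exponentially long in $N$, no choice of weights gains a fixed fraction of the risk of selection. The reason is that the top models are nearly copies of each other.

As an illustration, let $\mu=\sqrt2\,\sigma\sum_ix_i$ and $\lambda=2$. In each coordinate, AIC loses at least $2\sigma^2$ when the error is negative, and loses the squared error when it is positive. Hence $R_{\rm sel}\ge1.5\sigma^2p$, and any weighting of the top $e^{o(p)}$ models, even one tailored to this $\mu$, has risk at least $(1.5-o(1))\sigma^2p$.

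In contrast, the weights that include each predictor independently with probability $2/3$ give risk $\frac23\sigma^2p$. By (1), random screening of these weights to 40 models leaves the risk below $0.70\sigma^2p$.

Table 1 collects the results on PIE.

| List | Order of $\sup_{\mathcal L}\mathrm{PIE}$ |
|---|---|
| One model, best rule subject to (5) | $p/\sqrt n$ |
| Top $m$ by AIC, any weights, $\log_2(2m)\le c_0p$ | at least $p/\sqrt{n\log(2m)}$ |
| $m\le p$ models, best rule subject to (5) | $p/\sqrt{nm}$ |
| No screening, best rule subject to (5) | $\sqrt{p/n}$ |

Table 1: Instability for all subsets of $p$ orthonormal predictors ($A\ge216$ fixed, $p$ large)

Theorem 4 concerns a single ranking computed from the data being fitted. ARMS pools two rankings and repeats them over random splits of the sample, so the theorem does not apply to the full ARMS algorithm. It does suggest that the variety created by those splits is important.

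## 6 Conclusion

We have studied the effect of screening on convex combinations of least squares fits, with a fixed design and Gaussian errors of known variance.

- Two randomly screened models suffice for an oracle inequality with constant one on the approximation error.
- In the worst case of Section 4.1, stability at perturbation size $\rho$ requires about $\min\{\rho^{-2},\log K\}$ models. For each list length, one procedure attains the optimal order at every $\rho$.
- With orthonormal predictors of which many are borderline, combining the top-ranked models has essentially the risk of selecting one, unless the list is exponentially long.

Unknown variance, random design and efficient computation of the keys for a very large family are not treated here. We also do not know whether a deterministic screening can attain (4).

## 7 Appendix

Throughout, $\sigma=1$ and $b_j=|\mu-P_j\mu|^2$. For a random variable or vector, $\|\cdot\|_4$ is the $L^4$ norm of its length.

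### 7.1 Proof of Proposition 1

At a fixed $y$, the keys form a unit-rate Poisson process. The labels $J_i$ are i.i.d. with law $w(y)$ and are independent of the keys.

Given $\kappa_{m+1}$, the ratios $\kappa_i/\kappa_{m+1}$ are uniform order statistics. So $a_1,\dots,a_m$ are $m$ independent standard exponentials arranged in order. Therefore $S$ has the Gamma$(m)$ law, $S$ is independent of $\alpha_i=a_i/S$, and $E\sum_i\alpha_i^2=2/(m+1)$. Since $e=\sum_i\alpha_ig_{J_i}$ and $\sum_jw_jg_j=0$, (1) follows.

For (2), call the two terms of the integrand $\eta_1$ and $\eta_2$. Put $P_w=\sum_jw_jP_j$ and $\nu=\sum_jw_js_jg_j$, and let a dot denote $d/dt$. Then
$$\sum_jw_js_j=0,\qquad|\nu|\le\eta_2,\qquad\dot g_j=(P_j-P_w)h-\nu.$$

*The case $m\ge2$.* A key $\kappa$ has unnormalized weight $(\log(\kappa_{m+1}/\kappa))_+$, which is Lipschitz in $t$. Only the first $m+1$ keys of each model matter.

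If $S=0$ at some $t\in[0,\rho]$, then three keys from distinct models coincide. In that case a pair of log-ratios of arrival times, which has a density in $\mathbb R^2$, lies on a fixed $C^1$ curve. This has probability zero. Thus $e(y+th)$ is almost surely Lipschitz on $[0,\rho]$, and by Fubini's theorem it suffices to bound $E_0|\dot e|$ at each fixed $t$.

At a fixed $t$ there are almost surely no ties, and $\dot a_i=s_{J_i}-s_{J_{m+1}}$. With sums over $i\le m$,
$$\dot e=\sum_i\alpha_i(P_{J_i}-P_w)h+\frac1S\left[\sum_i(s_{J_i}g_{J_i}-\nu)-s_{J_{m+1}}\sum_ig_{J_i}-e\dot S\right]+\frac{m-S}{S}\,\nu.$$

The first sum has mean norm at most $\sqrt{2/(m+1)}\,\eta_1$. By independence and Cauchy–Schwarz, the three terms in the bracket have mean norms at most $\sqrt m\,\eta_2$, $\sqrt m\,\eta_2$ and $\sqrt{2m}\,\eta_2$. For the third we used (1) and $E_0\dot S^2=(m+m^2)\sum_jw_js_j^2$.

The bracket is independent of $S$, and $E(1/S)=1/(m-1)$. With $S'$ of law Gamma$(m-1)$,
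$$E\frac{|m-S|}{S}=\frac{E|m-S'|}{m-1}\le\frac{\sqrt m}{m-1}.$$
Since $(3+\sqrt2)\sqrt m/(m-1)\le9/\sqrt m$, (2) follows.

*The case $m=1$.* Let $w,w'$ be the weights at times $t<t'$. Given that $j$ wins at time $t$ with key $\kappa_1$, the variable $\tau_{k,1}-w_k\kappa_1$ is standard exponential for $k\ne j$. For $k$ to win at $t'$ we need $\tau_{k,1}\le\kappa_1w_jw'_k/w'_j$. So the probability of a change from $j$ to $k$ is at most
$$w_j\,(w_jw'_k/w'_j-w_k)_+=w_jw_k(s_k-s_j)_+(t'-t)+o(t'-t),$$
uniformly on $[0,\rho]$. Summing over ever finer partitions bounds the left side of (2) by the integral of
$$\sum_jw_j|\dot g_j|+\sum_{j,k}w_jw_k(s_k-s_j)_+|g_j-g_k|\le\eta_1+3\eta_2.$$
This completes the proof of Proposition 1.

### 7.2 Proof of Theorem 1

**The risk bound.** We adapt the Stein calculation of Leung and Barron (2006). Put $U_T=\sqrt T\,U$ and $Z=Y+U_T$. Let $q_j=q_j(Z)$, $P_q=\sum_jq_jP_j$, and
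$$M=P_q-P_q^2=\sum_jq_j(P_j-P_q)^2.$$
Then $\nabla q_j=q_j(P_j-P_q)Z/30$, so that $\sum_j\langle\nabla q_j,P_jx\rangle=Z^\top Mx/30$ for every $x$. Define
$$G=E\sum_jq_j|P_jY-\mu|^2,\qquad V=E\sum_jw_j(Y)|g_j(Y)|^2,$$
$$\bar d=E\sum_jq_jd_j,\qquad\bar H=E\sum_jq_j\log(q_j/\pi_j)\ge0.$$
Decomposition of variance gives $EY^\top MY\le V\le G$. By (1),
$$R(\mu)=G-V+\frac{2V}{m+1}.\tag{8}$$

We have the identity
$$|P_jY-\mu|^2=|\mu|^2-|P_jZ|^2+\langle U_T,P_j(Y+Z)\rangle+2\langle\xi,P_jY\rangle.$$
Gaussian integration by parts in $U_T$ and in $\xi$, given $T$, yields
$$G=|\mu|^2+E\sum_jq_j\{(2+T)d_j-|P_jZ|^2\}+\frac1{30}E\{2Z^\top MY+TZ^\top M(Y+Z)\}.$$
The expression in the last braces equals
$$(2+2T)Y^\top MY+(2+3T)Y^\top MU_T+T\,U_T^\top MU_T,$$
which is at most $5Y^\top MY+8\sum_jq_j|P_jU|^2$.

Recall the variational inequality $\sum_jq_jf_j\le\sum_jq_j\log(q_j/\pi_j)+\log\sum_j\pi_je^{f_j}$. Apply it with $f_j=|P_jU|^2/4-d_j/2$. Since $Ee^{\chi_d^2/4}=2^{d/2}$, Jensen's inequality gives
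$$E\sum_jq_j|P_jU|^2\le2\bar d+4\bar H.$$

Next, $q(Z)$ minimizes $\sum_jq_j\{60d_j-|P_jZ|^2+60\log(q_j/\pi_j)\}$ over probability vectors. The minimum is therefore at most $60\ell_k-|P_kZ|^2$ for every $k$. Using $E|P_kZ|^2\ge|P_k\mu|^2$, we obtain
$$G\le b_k+60\ell_k-57\bar d-60\bar H+\frac V6+\frac8{30}(2\bar d+4\bar H)\le b_k+60\ell_k+\frac V6.$$
For $m\ge2$, (8) gives $R\le G-V/3$, which proves (3). For $m=1$ we have $R=G$, and $V\le G$ gives the factor $6/5$.

**A moment bound.** Fix $t\in[0,1]$ and $T\in[1/2,1]$. Now let
$$\zeta=\xi+tW+\sqrt T\,U,\qquad Z=\mu+\zeta,$$
and, given all these variables, draw $J$ from $q(Z)$. Let $Q_j$ be the projection onto the span of model $j$ and $\mu$. Put
$$N_j=|Q_j\xi|^2+|Q_jW|^2+|Q_jU|^2,\qquad X_j=b_j+N_j.$$
Then $N_j$ is chi-square with at most $3(d_j+1)$ degrees of freedom, and $|Q_j\zeta|^2\le3N_j$.

Let $k$ attain the minimum in $B$. From $2|\langle\mu-P_j\mu,\zeta\rangle|\le b_j/2+2|(Q_j-P_j)\zeta|^2$ and the same inequality for $k$,
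$$|P_jZ|^2-|P_kZ|^2\le\tfrac32b_k-\tfrac12b_j+6N_j+6N_k.$$
As $q_j\le q_j/q_k$, it follows that
$$q_j(Z)e^{X_j/120}\le\pi_j\exp\{-d_j+\ell_k+b_k/40+(N_j+N_k)/8\}.$$
By Cauchy–Schwarz, $Ee^{(N_j+N_k)/8}\le2^{3(d_j+d_k+2)/4}\le e^{d_j+d_k+2}$. Summing over $j$ gives $Ee^{X_J/120}\le e^{2B}$. Since $B\ge1$,
$$\|X_J\|_4\le CB\qquad\text{uniformly in }t\text{ and }T.\tag{9}$$

When $T$ is random as in Step 2, the law of $J$ given $(Y,W)$ is $w(Y_t)$, where $Y_t=Y+tW$. Thus (9) implies
$$\|P_JW\|_4+\|P_JY-\mu\|_4+\|g_J(Y_t)\|_4\le C\sqrt B.\tag{10}$$

**Instability of $\bar\delta$.** Write
$$\bar\delta(Y_\rho)-\bar\delta(Y)=\rho\sum_jw_j(Y_\rho)P_jW+\sum_j\{w_j(Y_\rho)-w_j(Y)\}(P_jY-\mu).$$
By (10), the first term has mean norm at most $C\rho\sqrt B$. For the second, define
$$F(x)=\sum_jq_j(Y+x)(P_jY-\mu),\qquad\bar F(s)=E[F(\sqrt s\,U)\mid Y].$$
The second term equals
$$E\big[F(\rho W+\sqrt T\,U)-\bar F(T+\rho^2)\,\big|\,Y,W\big]+2\int_1^{1+\rho^2}\bar F(s)\,ds-2\int_{1/2}^{1/2+\rho^2}\bar F(s)\,ds.$$

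Given $Y$ and $T$, corresponding coordinates of $W$ and $\rho W+\sqrt T\,U$ have correlation at most $\sqrt2\rho$. By the Hermite expansion, conditioning on $W$ multiplies the $L^2$ norm of a centered function of the latter vector by at most this correlation. So by (9) the conditional expectation has mean norm at most $C\rho\sqrt B$.

Every $s\in[1/2,2]$ has the form $t^2+T$, so (9) also gives $E|\bar F(s)|\le C\sqrt B$ there. Hence
$$E|\bar\delta(Y_\rho)-\bar\delta(Y)|\le C\rho\sqrt B.\tag{11}$$

**Instability of the screening error.** By (1) and (10),
$$E|e(Y_\rho)-e(Y)|\le C\sqrt{B/m}.\tag{12}$$

Now let $t\le\rho\le B^{-1/2}$, and take $h=W$ in Proposition 1. Differentiating Step 2 gives
$$s_J=\tfrac1{30}E\big[\langle(P_J-P_q)Z,W\rangle\,\big|\,Y,W,J\big],\qquad\text{so}\qquad\|s_J\|_4\le\tfrac1{15}\|\langle P_JZ-\mu,W\rangle\|_4.$$

Given $T$, write $W=t\zeta/(1+t^2+T)+W'$. Here $W'$ is centered Gaussian with covariance at most $I_n$, and it is independent of $(\zeta,J)$. The vector $P_JZ-\mu$ lies in the range of $Q_J$ and has squared norm at most $3X_J$, so $|\langle P_JZ-\mu,\zeta\rangle|\le3X_J$. By (9),
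$$\|s_J\|_4\le C(tB+\sqrt B)\le C\sqrt B.$$

Then (2), (10) and Hölder's inequality give $E|e(Y_\rho)-e(Y)|\le C\rho B/\sqrt m$. Together with (11) and (12), this gives (4) and completes the proof of Theorem 1.

### 7.3 A rotation lemma

The following subadditivity argument is that of Kindler and O'Donnell (2012). Fix $0<\rho\le1$ and put $v=1+\rho^2$. With $\xi,\xi'$ independent standard Gaussian vectors, let
$$Y^\phi=\mu+\sqrt v\,(\xi\cos\phi+\xi'\sin\phi).$$

**Lemma 1:** For $0<\phi_0\le\pi/6$ there is $\phi\in[\max\{\phi_0,\rho/2\},\pi/2]$, depending only on $\phi_0$ and $\rho$, such that for every procedure and every $\mu$,
$$E|\delta(Y^0)-\delta(Y^\phi)|\le2(1+2\phi_0/\rho)\sqrt n\,I(\rho;\mu).$$

*Proof.* Let $\psi=\arccos(1/v)$, so that $\rho/2\le\psi\le\pi/3$. Each pair $(Y^{k\psi},Y^{(k+1)\psi})$ has the law of $(Y+\rho W,Y+\rho W')$, where $W'$ is an independent copy of $W$. Each such step therefore changes $\delta$ by at most $2\sqrt nI(\rho;\mu)$ in mean. Take $\phi=\psi\lceil\phi_0/\psi\rceil$ and sum over the steps. ∎

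### 7.4 Proof of Theorem 2

**The models.** Let $\epsilon=10^{-3}$. Choose $\Lambda\ge2/\epsilon$ so large that $2A\log(3\Lambda)\le\epsilon^2\Lambda^2$, and put
$$D=\lfloor\log K/\log(3\Lambda)\rfloor,\qquad r=\Lambda\sqrt D.$$
Below, $o(\cdot)$ refers to $K\to\infty$ with $A$ fixed, uniformly in $m$, $n$, $\rho$ and the procedure.

Since $(1+2\Lambda)^D\le K$, the sphere of radius $r$ in $\mathbb R^D$ has a $\sqrt D$-net $u_1,\dots,u_K$, with repetitions allowed. There are also vectors $z_1,\dots,z_K$, in dimension at most $C\min\{m\log K,K\}$, such that
$$|a|/2\le\Big|\sum_ja_jz_j\Big|\le2|a|\qquad\text{whenever $a$ has at most $2m$ nonzero entries}.$$
One can use the standard basis of $\mathbb R^K$, or the restricted isometry property of Gaussian matrices (Baraniuk et al. (2008)).

Model $j$ is spanned by the predictor $x_j=(H,u_j,\sqrt D\,z_j)$, padded with zeros. The scalar $H$ is chosen below. A subscript $*$ denotes the middle block of a vector.

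Put $\mu=(H,\theta,0)$ with $\theta\sim N(0,\Lambda^2I_D)$. The event $\mathcal E=\{\,||\theta|-r|\le\sqrt D\,\}$ has probability $1-o(1)$. On $\mathcal E$ we have $\min_j|\mu-x_j|^2\le8D\le\log K$. So $\mu\in\Theta$, and $R(\mu)\le A\log K\le\epsilon^2r^2$.

We have $P_jy=\lambda_j(y)x_j$ with $|\lambda_j(y)-1|\le|y-x_j|/H$. Choose $H$ so large that
$$E\max_j|\lambda_j(Y')-1|\le1/D$$
whenever $\theta\in\mathcal E$ and $Y'\sim N(\mu,vI_n)$ with $v\le2$.

Let $\iota=\sqrt n\sup_\Theta I(\rho;\mu)$. We may assume $\iota\le\epsilon r$, since otherwise the conclusion holds. Define $\bar u(y)=\sum_j\omega_j(y)u_j$, so that $|\bar u|\le r$. From now on, expectations also average over $\theta$.

With $\phi_0$ and $\phi$ as in Lemma 1, the middle and last blocks of $\delta$ give, respectively,
$$E|\bar u(Y^0)-\bar u(Y^\phi)|\le2(1+2\phi_0/\rho)\,\iota+o(r),\tag{13}$$
$$E\sum_j|\omega_j(Y^0)-\omega_j(Y^\phi)|\le2(1+2\phi_0/\rho)\,\iota\sqrt{8m/D}+o(1).\tag{14}$$
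The length of the list enters only in (14), through $\sum_j|a_j|\le\sqrt{2m}\,|a|$ for vectors with at most $2m$ nonzero entries.

**Accuracy localizes the weights.** Put $y=Y^0_*$, which has law $N(0,sI_D)$ with $s=\Lambda^2+v\le2\Lambda^2$. Realize $Y^0$ as $Y+\rho W$ and compare $\bar u(Y^0)$ successively with $\delta_*(Y^0)$, $\delta_*(Y)$, $\theta$ and $y$. This gives
$$E|\bar u(Y^0)-y|\le\iota+\epsilon r+\sqrt{2D}+o(r)\le3\epsilon r+o(r).$$

Draw $J$ from $\omega(Y^0)$. The nonnegative variable $r-\langle u_J,y/|y|\rangle$ has mean at most
$$E(r-|y|)+E|\bar u(Y^0)-y|\le3\epsilon r+o(r).$$
Also $P(|y|<2r/3)=o(1)$. For large $K$, Markov's inequality and then Cauchy–Schwarz give
$$P\big(\langle u_J,y\rangle\ge r^2/3\big)\ge0.99,\qquad E\langle u_J,y\rangle\ge0.33r^2-0.1\sqrt2\,r^2\ge r^2/6.\tag{15}$$

The pair $(Y^0,Y^\phi)$ is exchangeable. Let $\Delta=Y^0_*-Y^\phi_*$. Given $Y^0$, the seed and $J$,
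$$\Delta\sim N\big(\gamma y,\ s\gamma(2-\gamma)I_D\big),\qquad\gamma=\frac{v(1-\cos\phi)}{s}\ge\frac{\phi^2}{6\Lambda^2}.\tag{16}$$

**The cost of screening.** Take $\phi_0=30\Lambda/\sqrt D$, which is at most $\pi/6$ for large $K$. On the event in (15), the conditional mean of $\langle u_J,\Delta\rangle$ is at least $\sqrt{\gamma D}/6\ge2$ conditional standard deviations. Therefore
$$E\operatorname{sign}\langle u_J,\Delta\rangle\ge0.99\times0.95-0.01\ge0.9.$$
By exchangeability,
$$E\sum_j\{\omega_j(Y^0)-\omega_j(Y^\phi)\}\operatorname{sign}\langle u_j,\Delta\rangle\ge1.8.$$
Comparison with (14) gives $\iota\ge c_A\sqrt{D/m}\,\min\{1,\rho\sqrt D\}$.

**The remaining term.** Take $\phi_0=\pi/6$. By exchangeability, (15) and (16),
$$E\langle\bar u(Y^0)-\bar u(Y^\phi),\Delta\rangle=2\gamma E\langle u_J,y\rangle\ge D/70.$$
Unconditionally, $\Delta$ has independent centered Gaussian coordinates of variance at most 4. Splitting at $|\Delta|=3\sqrt D$ bounds the left side by
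$$3\sqrt D\,E|\bar u(Y^0)-\bar u(Y^\phi)|+o(D).$$
Now (13) gives $\iota\ge c\rho\sqrt D$. Since $D\ge c_A\log K$, the two lower bounds on $\iota$ complete the proof of Theorem 2.

### 7.5 Proof of Theorem 3

Take the predictors as the first $p$ coordinate axes. Then $\delta_i(y)=\chi_i(y)y_i$ for $i\le p$, where $\chi(y)\in[0,1]^p$ is a convex combination of at most $m$ vertices of the cube. We may assume that $\sup_{\mathcal L}\mathrm{PIE}$ is finite. For standard facts on functions of bounded variation, see Ambrosio, Fusco and Pallara (2000, Chapter 3).

**PIE controls the derivative.** Difference quotients converge in distributions to directional derivatives, and weighted total variation is lower semicontinuous under this convergence. Apply Fatou's lemma in $W$ and in the seed. For almost every seed, the derivative of $\delta$ in almost every direction is then a Radon measure, so $\delta$ is locally of bounded variation.

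For any matrix $M$ we have $E|MW|\ge\sqrt{2/\pi}\,\|M\|_F$, where $\|\cdot\|_F$ is the Frobenius norm. Hence
$$\sqrt n\,\mathrm{PIE}(\mu)\ge\sqrt{2/\pi}\;E_0\int\varphi_\mu\,d|D\delta|,\tag{17}$$
where $\varphi_\mu$ is the density of $Y$ and $|D\delta|$ is the total variation measure in Frobenius norm.

The function $\chi$ takes values in finitely many affine subspaces of dimension at most $m-1$. Almost everywhere on the preimage of one of them, the approximate differential $\nabla\chi$ has range parallel to that subspace. Padding $\operatorname{diag}(\chi)$ with zero columns, we obtain
$$\operatorname{rank}\{\nabla\delta-\operatorname{diag}(\chi)\}=\operatorname{rank}\{\operatorname{diag}(y_1,\dots,y_p)\nabla\chi\}\le m-1\quad\text{a.e.}\tag{18}$$
For the singular part we use the theorem of Alberti (1993): for a map of bounded variation, the density of the singular part of the derivative with respect to its own total variation has rank one almost everywhere.

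**Accuracy forces the weights to move.** Let $\mu_1,\dots,\mu_p$ be independent, equal to zero with probability $1-\epsilon$ and $N(0,\Lambda^2)$ otherwise, where $\epsilon\le1/2$ and $\Lambda\ge2$. By (5) and concavity, the Bayes risk is at most $2Ap\epsilon\log(e/\epsilon)$ for $p\ge1/\epsilon$.

Let $\chi_i^-$ and $\chi_i^+$ be the means of $\chi_i$ when $y_i$ is uniform on $[1,2]$ and on $[\Lambda,2\Lambda]$, respectively. The seed and the other coordinates keep their marginal laws.

The event $\mu_i=0$ contributes at least $c(\chi_i^-)^2$ to the Bayes risk in coordinate $i$. Its complement contributes at least $\epsilon\{c\Lambda^2(1-\chi_i^+)^2-1\}$, because
$$(1-\chi_i)^2Y_i^2\le2(\delta_i-\mu_i)^2+2\xi_i^2.$$
Choose $\epsilon$ small and then $\Lambda$ large, both depending only on $A$. We obtain
$$\sum_i\chi_i^-\le p/4,\qquad\sum_i\chi_i^+\ge3p/4.$$

**Integration by parts.** Let $F$ be the marginal density of $Y$ and $f$ that of $Y_1$. Put $\mathcal V=E_0\int F\,d|D\delta|$. Averaging (17) over the prior shows that $\mathcal V$ is finite, and that it suffices to prove $\mathcal V\ge c_Ap/\sqrt{\min\{m,p\}}$.

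Let
$$h(t)=\int_0^t\big(1_{[1,2]}-\Lambda^{-1}1_{[\Lambda,2\Lambda]}\big).$$
This function is supported on $[1,2\Lambda]$, so $h(t)/f(t)$ and $h(t)/(tf(t))$ are bounded by a constant $C_A$. Integration by parts in $y_i$ gives
$$E_0\sum_{i\le p}\int\frac{h(y_i)}{f(y_i)}\,F\;d(D_i\delta_i)\ge\sum_i(\Lambda\chi_i^+-2\chi_i^-)\ge p,$$
$$E_0\sum_{i\le p}\int\frac{h(y_i)}{y_if(y_i)}\,F\;\{d(D_i\delta_i)-\chi_i\,dy\}=\sum_i(\chi_i^+-\chi_i^-)\ge\frac p2.$$

A matrix of rank $k$ satisfies $\sum_i|M_{ii}|\le\sqrt k\,\|M\|_F$. So the first left side is at most $C_A\sqrt p\,\mathcal V$, which gives $\mathcal V\ge c_A\sqrt p$.

By (18) and Alberti's theorem, the second left side is at most $C_A\sqrt m\,(\mathcal V+\sqrt p)$. Since $\sqrt p\le\mathcal V/c_A$, we also get $\mathcal V\ge c'_Ap/\sqrt m$. This completes the proof of Theorem 3.

### 7.6 Proof of Theorem 4

Put $y_i=\langle x_i,Y\rangle$ and $\Delta_i=|y_i^2-\lambda|$. Almost surely there are no ties in the ranking, and the selected subset is $\{i:y_i^2>\lambda\}$. Reversing the inclusion of the predictors in a set $F$ raises the criterion by $\sum_{i\in F}\Delta_i$.

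Suppose that the resulting model is among the top $m$. Reversing any subset of $F$ gives a model that ranks at least as high. So $2^{|F|}\le m$, and $|F|\le L$.

Now fix a set $F_0$ of $\lceil\log_2m\rceil$ borderline predictors. Its subsets give at least $m$ models, and hence $\sum_F\Delta_i\le\sum_{F_0}\Delta_i$. The squared distance of any top-$m$ fit from the selected fit is therefore
$$\sum_{i\in F}y_i^2\le\lambda L+\sum_{i\in F_0}\Delta_i.$$
By convexity, the same bound holds for $|\delta-\delta_{\rm sel}|^2$. A borderline predictor has $E\Delta_i\le C\lambda$ at any noise variance up to 2. Thus
$$E|\delta(Y')-\delta_{\rm sel}(Y')|^2\le C\lambda L\qquad\text{for }Y'\sim N(\mu,vI_n),\ 1\le v\le2.\tag{19}$$

Each borderline predictor is dropped with probability at least $c$, at a loss of at least $(\sqrt\lambda-1)^2\ge c\lambda$. So $R_{\rm sel}\ge c\lambda N$. With (19), the triangle inequality in $L^2$ gives (6).

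For (7), consider $(Y^0,Y^\phi)$ with $0<\phi\le\pi/2$, and a borderline coordinate whose mean is positive (the other sign is symmetric). The half-sum and half-difference of its two values are independent normal variables. The half-sum has variance in $[1/2,2]$ and mean within 1 of $\sqrt\lambda$. The half-difference is centered, with standard deviation of order $\phi$.

With probability at least $c\phi$, the half-sum is within $\phi/4$ of $\sqrt\lambda$ and the half-difference lies in $[\phi/4,\phi/2]$. The predictor is then selected at $Y^0$ and dropped at $Y^\phi$, which contributes at least $\lambda$ to the squared change in the fit.

These events are independent across coordinates. Apply $E\sqrt X\ge(EX)^{3/2}/(EX^2)^{1/2}$ to the number $X$ of them that occur. For $\phi N\ge1$ this gives
$$E|\delta_{\rm sel}(Y^0)-\delta_{\rm sel}(Y^\phi)|\ge c\sqrt{\lambda\phi N}.$$
By (19), the same bound holds for $\delta$, with $c/2$ in place of $c$, as soon as $\phi\ge\phi_0=C_1L/N$ for a large absolute constant $C_1$. Choose $c_0$ so that $\phi_0\le\pi/6$. Lemma 1 then gives
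$$2(1+2\phi_0/\rho)\sqrt n\,I(\rho;\mu)\ge c\sqrt{\lambda N\max\{\phi_0,\rho/2\}}.$$
The cases $\rho\ge\phi_0$ and $\rho<\phi_0$ give the two terms in (7). This completes the proof of Theorem 4.
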